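# Optimal Robust Aggregation for Federated Learning without an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

A server in Federated Learning must average $K$ model updates, of which $M$ may be malicious. Karakulev et al. proved that for $M<K/2$ the mean of the least dispersed $K-M$ updates has robustness coefficient $4\big(1+\frac{M}{K-2M}\big)$. We remove the factor 4, and we remove the restriction on $M$ by letting the server return $L$ candidates. Put $m=\lfloor M/L\rfloor$ and $\kappa_L=m/(K-M-m)$. A finite coefficient exists exactly when $M<\frac{L}{L+1}K$, and the optimal one then lies between $\kappa_L$ and $\kappa_L+25$ in every dimension. A polynomial-time rule attains $\kappa_L+95$. If $L$ divides $M$ and $\kappa_L$ exceeds an absolute constant, the optimal coefficient is exactly $M/(LK-(L+1)M)$.

## 1. Introduction

In Federated Learning, clients train a shared model while keeping their data private (McMahan et al., 2017). In each round the server receives updates $w_1,\dots,w_K\in\mathbb R^d$ and combines them. A single malicious client can move the sample mean anywhere, so the server needs a robust aggregation rule.

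The usual measure of such a rule is its coefficient $\kappa$: the squared distance from the output to the honest mean must be at most $\kappa$ times the honest variance. Allouah et al. (2023) introduced this criterion and proved that $M$ malicious clients force $\kappa\ge M/(K-2M)$. They obtained $\frac{6M}{K-2M}\cdot\frac{K-M}{K-2M}$ for the trimmed mean and $6\frac{K-M}{K-2M}$ for Krum. Bareilles et al. (2026) lowered the constant for Krum to $(1+\sqrt2)^2$ and analysed Multi-Krum. Karakulev et al. (2025) obtained
$$\kappa=4\Big(1+\frac{M}{K-2M}\Big)\tag{1}$$
for the mean of the $K-M$ updates of least variance.

These bounds all require $M<K/2$, since otherwise no single output can be correct. The established remedy is to return a short list (Balcan et al., 2008; Charikar et al., 2017), an approach that Liu et al. (2024) apply to Federated Learning. List-decodable mean estimation has been studied for bounded covariance with unknown scales (Diakonikolas et al., 2023) and for Gaussians (Diakonikolas et al., 2018; Chen et al., 2025). These works use other models of the honest data, and they determine the error and the list size up to constant factors or constants in exponents.

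We keep the criterion behind (1) and prescribe the list size $L$ exactly. We find the optimal coefficient up to an additive constant for all $K$, $M$ and $L$, and we find it exactly when it is large and $L$ divides $M$. In effect, a list of size $L$ divides the number of attackers by $L$. The main difficulty is the case $L\ge2$, where the choice of the output is no longer a convex problem.

## 2. Method

**Robust aggregation with a list.** Let $H=K-M$. Call $B\subseteq\{1,\dots,K\}$ *admissible* if $|B|=H$, and put
$$\mu_B=\frac1H\sum_{i\in B}w_i,\qquad \sigma_B^2=\frac1H\sum_{i\in B}\|w_i-\mu_B\|^2 .$$
A rule is *$(M,L,\kappa)$-robust* if on every input it returns a set $Z$ of at most $L$ points such that
$$\min_{z\in Z}\|z-\mu_B\|^2\le\kappa\,\sigma_B^2\qquad\text{for every admissible }B.\tag{2}$$
For $L=1$ this is the criterion used in (1). Let $\kappa^*$ be the infimum of the achievable $\kappa$ for given $K,M,L,d$.

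**Theorem 2.1.** *Let $d,L\ge1$, $0\le M<K$ and $m=\lfloor M/L\rfloor$. If $M\ge\frac{L}{L+1}K$, no rule has a finite coefficient. Otherwise $m<H$, and the following hold with*
$$\kappa_L=\frac{m}{H-m}.$$

*(a) $\kappa_L\le\kappa^*\le\min\{\kappa_L+25,\ 4(1+\kappa_L)\}$.*

*(b) There is an $(M,L,\kappa_L+95)$-robust rule that uses $O(K^2d+K^3)$ operations on real numbers.*

*(c) There is an absolute constant $\kappa_0$ such that, if $L$ divides $M$ and $\kappa_L\ge\kappa_0$, then*
$$\kappa^*=\kappa_L=\frac{M}{LK-(L+1)M},$$
*and this value is attained. For $L=1$ the condition $\kappa_L\ge\kappa_0$ is not needed.*

The proof is in Appendix A.

**Leaders and matching.** Write $\mathbb B(y,R)$ for a closed ball. Condition (2) says that $Z$ meets every ball $\mathbb B(\mu_B,\sqrt\kappa\,\sigma_B)$. We first reduce these balls to a few representatives.

Scan a family $\mathcal F$ of admissible sets in order of nondecreasing variance. Given a threshold $a$, assign the current set $A$ to an earlier *leader* $A_j$ if $\|\mu_A-\mu_{A_j}\|\le a\sigma_A$. If there is no such leader, $A$ becomes one and is assigned to itself. We write $\mu_j,\sigma_j$ for $\mu_{A_j},\sigma_{A_j}$.

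If $\mathcal F$ contains all admissible sets, the first leader is the subset chosen by Karakulev et al. Returning the means of the leaders gives the bound $4(1+\kappa_L)$. To remove the factor 4, we let one output point serve two leaders.

> **Algorithm 1: Matched list aggregation**
>
> **Input:** $w_1,\dots,w_K$, a family $\mathcal F$, and $\lambda=1+\kappa_L=H/(H-m)$.
>
> 1. Compute the leaders of $\mathcal F$ with threshold $\sqrt6$.
> 2. For each leader $j$, let $T_j$ index the $H$ updates nearest to $\mu_j$. Let $\tau_j$ be the root mean square and $\rho_j$ the maximum of their distances to $\mu_j$.
> 3. Let $E_j$ be the closed ball about $\mu_j$ of radius $\max\{\sqrt3\,\sigma_j,\ \min\{\sqrt\lambda\,\tau_j,\ \rho_j\}\}$.
> 4. Find a maximum matching in the intersection graph of the balls $E_j$.
> 5. Return one point of $E_j\cap E_k$ for each matched pair, and $\mu_j$ for each unmatched $j$.

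For (a), $\mathcal F$ consists of all admissible sets. For (b), it consists of $K$ sets: for each $i$, the $H$ updates nearest to $w_i$.

Several ingredients are borrowed. Greedy selection by increasing scale appears in Jung et al. (2020) and Diakonikolas et al. (2023). Nagarajan et al. (2013) follow a greedy selection by an edge cover in the Euclidean $k$-supplier problem. The quantity $\tau_j$ is the distance to a measure of Chazal et al. (2011).

**The exact coefficient.** For (c), we assume that $L$ points do not suffice and use quadratic test functions to count more than $K$ clients. The shifted quadratic from the proof of Cantelli's inequality credits a leader with $m$ clients, provided that the smaller leaders near it are concentrated in one place. Otherwise there is a loss. We bound the total loss by a dimension-free geometric argument, and cover it with a surplus from the leaders that have no smaller neighbour.

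**Computational complexity.** For the family in (b), all distances, means and variances cost $O(K^2d)$ operations. Sorting and matching cost $O(K^3)$ (Gabow, 1976). When $d\ge K$, the total has the same order as the cost of Krum.

## 3. Results

### 3.1. Evaluating the Bounds

The table evaluates Theorem 2.1 for $K=1000$.

| $M$ | $L$ | Bound (1) | Lower bound on $\kappa^*$ | Upper bound on $\kappa^*$ |
|---|---|---|---|---|
| 498 | 1 | 502 | 124.5 | 124.5 |
| 498 | 2 | 502 | 0.98 | 7.94 |
| 664 | 2 | none | 83 | 108 |
| 749 | 3 | none | 124.5 | 149.5 |
| 990 | 100 | none | 9 | 34 |

Subject to divisibility, part (c) covers two natural regimes. For each $L$, it applies when $M/K$ is close enough to the breakdown point $L/(L+1)$. It also applies to the shortest possible list, $L=\lfloor K/H\rfloor$, whenever the honest fraction is small enough, because then $\kappa_L\ge L-1$.

The factor 4 in (1) cannot be removed without changing the rule. Following an example of Bareilles et al. (2026), put $M$ updates at $-1$, $M$ at $1$, and the rest at $0$, where $1\le M<K/2$. An admissible set with $a$ updates at $-1$ and $b$ at $1$ has $H^2\sigma^2=H(a+b)-(a-b)^2$. This is smallest exactly for $(a,b)=(M,0)$ and $(0,M)$. Whichever is selected, the other forces $\kappa\ge4M/(K-2M)$.

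### 3.2. Ablation of the Hypotheses

Neither hypothesis of (c) can simply be dropped.

*The threshold.* Let $K=128$ and $M=L=64$, so that $\kappa_L=1/63$. Place 16 updates at each of 8 orthonormal vectors. The 70 unions of four groups have variance $3/4$, and their means have pairwise squared distances at least $1/8$. Two of them must share an output point, so $\kappa^*\ge1/24$.

*Divisibility.* Let $L=2$, $H\ge3$ and $K=3H-3$, so that $\kappa_L=(H-2)/2$. Take three mutually tangent unit circles and put one update at each point of tangency. For each circle, add $H-2$ equal updates so that these, together with its two points of tangency, have the centre as their mean. Each of the three resulting sets has $H\sigma^2=2+3/(H-2)$. Two of them must share an output point, so
$$\kappa^*\ge\frac1{\sigma^2}=\frac{H(H-2)}{2H-1}>\kappa_L .$$

### 3.3. Limitations

The constant $\kappa_0$ produced by our proof is very large, and the rule in (c) is not efficient. Outside the range of (c), we determine $\kappa^*$ only up to the additive constant in (a), which matters when $\kappa_L$ is small. As in (1), the rules take $M$ as an input and the error is measured against the total variance. The guarantees concern one aggregation step, and they do not cover the Bayesian relaxation of Karakulev et al.

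## 4. Conclusion

We extended the guarantee (1) to any number of malicious clients and replaced its factor 4 by the optimal factor 1. With $L$ candidates, the best coefficient is $\kappa_L$ up to an additive constant, even in polynomial time. It equals $\kappa_L$ when this value is large and $L$ divides $M$. The smallest valid threshold $\kappa_0$ remains open.

## A. Formal Analysis

Updates are always counted with multiplicity.

### A.1. The Lower Bound

If $M\ge\frac{L}{L+1}K$, then $K\ge(L+1)H$. Put $H$ updates at each of $L+1$ distinct points. Condition (2) forces all these points into $Z$, which is impossible.

From now on $M<\frac{L}{L+1}K$, which is equivalent to $m<H$. By the definition of $m$,
$$K<H+L(m+1).\tag{3}$$

To prove $\kappa^*\ge\kappa_L$ we may assume $m\ge1$. Let $\kappa=\theta^2\kappa_L$ with $0\le\theta<1$, let $b>(1+\theta)/(1-\theta)$, and let $e$ be a unit vector. Put $m$ updates at $b^je$ for each $j=1,\dots,L$, and the rest at $0$.

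Let $B_0$ consist of $H$ updates at $0$. Let $B_j$ consist of the $m$ updates at $b^je$ and $H-m$ updates at $0$. Then $\mu_{B_j}=\frac mHb^je$ and $\sqrt\kappa\,\sigma_{B_j}=\theta\frac mHb^j$, while the ball of $B_0$ is $\{0\}$. These $L+1$ balls are pairwise disjoint, so (2) fails. ∎

### A.2. Counting Lemmas

**Lemma A.1.** *Given nonempty sets $E_1,\dots,E_n$, take a maximum matching in their intersection graph. Choose one common point for each matched pair and one point for each unmatched set. Then there are disjoint index sets $I,N$ such that:*

- *the number of choices is at most $|I|+\frac23|N|$;*
- *$|N|\neq1$;*
- *each $E_j$ with $j\in I$ is disjoint from every other $E_k$ with $k\in I\cup N$.*

*Proof.* By the Tutte–Berge formula (Berge, 1958), there is a vertex set $W$ such that a maximum matching has $\frac12(n+|W|-o)$ edges, where $o$ is the number of odd components left after deleting $W$. Hence the number of choices is $\frac12(n-|W|+o)=\sum_Q\lceil|Q|/2\rceil$, summed over all remaining components $Q$. Let $I$ be the union of the singleton components and $N$ the union of the others. For $|Q|\ge2$ we have $\lceil|Q|/2\rceil\le\frac23|Q|$. ∎

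**Lemma A.2.** *Let $T_1,\dots,T_n$ be admissible, let $z_j\in\mathbb R^d$, and put $\tau_j^2=\frac1H\sum_{i\in T_j}\|w_i-z_j\|^2$. If the balls $\mathbb B(z_j,\sqrt\lambda\,\tau_j)$ are pairwise disjoint, then $n\le L$.*

*Proof.* By (3), it suffices to show $|\bigcup_jT_j|\ge H+(n-1)(m+1)$. We use induction on $n$, the case $n=1$ being trivial.

For $n\ge2$, let $S_j$ be the set of elements of $T_j$ that also belong to another $T_k$. Suppose $|S_j|\ge H-m$ for all $j$. By Cauchy–Schwarz,
$$\sum_{i\in S_j}\|w_i-z_j\|\le\sqrt{|S_j|H}\,\tau_j\le|S_j|\sqrt\lambda\,\tau_j ,$$
so $\sum_j\sum_{i\in S_j}(\|w_i-z_j\|-\sqrt\lambda\,\tau_j)\le0$. Now group this nonempty sum by $i$. Each group has at least two terms, and any two of them have a positive sum because the balls are disjoint. The total is therefore positive, a contradiction.

So some $T_j$ has at least $m+1$ elements that lie in no other set. Remove it and apply the induction hypothesis. ∎

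A *test* is a tuple $(B,y,R,t)$ with $B$ admissible, $y\in\mathbb R^d$ and $R,t>0$. Its function is $q(x)=t(R^2-\|x-y\|^2)$, and its *value* is
$$\frac1H\sum_{i\in B}q(w_i)=t\big(R^2-\|y-\mu_B\|^2-\sigma_B^2\big).$$
A finite family of tests is a *block* if the functions of every subfamily sum to at most 1 everywhere. The value of a block is the sum of the values of its tests.

The *simple test* $(B,y,R)$ has $t=R^{-2}$ and is a block by itself. Two tests are *separated* if $\|y-y'\|^2\ge R^2+R'^2$.

For a nonempty family $J$ of tests, let $t(J)$ be the sum of the weights $t$. The sum of their functions is largest at the weighted mean of the centres $y$, which gives
$$t(J)\max_x\sum_Jq(x)=\Gamma(J):=\frac12\sum_{J\times J}tt'\big(R^2+R'^2-\|y-y'\|^2\big).\tag{4}$$
Thus a family is a block if and only if $\Gamma(J)\le t(J)$ for all subfamilies $J$.

**Lemma A.3.** *A union of blocks is a block if tests from different blocks are separated. If a block has value $\Phi$, the union of its balls $\mathbb B(y,R)$ contains at least $H\Phi$ updates.*

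*Proof.* Separated pairs contribute nonpositive terms to (4), which proves the first claim. For the second, write $H\Phi=\sum_{i=1}^K\sum q(w_i)$, where the inner sum runs over the tests with $i\in B$. The inner sum is at most 1, and it is at most 0 if $w_i$ lies in none of the balls. ∎

### A.3. The Upper Bounds in (a) and (b)

**The bound $4(1+\kappa_L)$.** Take the leaders of all admissible sets with threshold $2\sqrt\lambda$. Their means satisfy (2) with $\kappa=4\lambda$. The balls $\mathbb B(\mu_j,\sqrt\lambda\,\sigma_j)$ are pairwise disjoint, so there are at most $L$ leaders by Lemma A.2.

**Algorithm 1 returns at most $L$ points.** Suppose not. Then Lemma A.1 gives $I,N$ with $|I|+\frac23|N|\ge L+1$.

Let $I_1$ be the set of $j\in I$ for which $E_j$ contains at least $H$ updates, and let $I_0=I\setminus I_1$. For $j\in I_0$, the radius of $E_j$ is less than $\rho_j$, so it is at least $\sqrt\lambda\,\tau_j$. By Markov's inequality, fewer than $H/\lambda=H-m$ updates of $T_j$ lie outside the closed ball $E_j$. Hence $E_j$ contains at least $m+1$ updates.

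Distinct leaders satisfy $\|\mu_j-\mu_k\|^2>3\sigma_j^2+3\sigma_k^2$. For $j\in N$, take the simple test $(A_j,\mu_j,R_j)$ with $R_j$ slightly larger than $\sqrt3\,\sigma_j$. If the excess is small enough, these tests are pairwise separated and every update in $\mathbb B(\mu_j,R_j)$ lies in $E_j$. Each test has value at least $2/3$. By Lemma A.3, $\bigcup_{j\in N}E_j$ contains at least $\frac23|N|H$ updates.

Put $u=|I_1|+\frac23|N|$, which is either 0 or at least 1. If $u\ge1$, then $m+1\le H$ gives
$$K\ge(m+1)|I_0|+Hu\ge H+(m+1)(|I_0|+u-1)\ge H+L(m+1),$$
contradicting (3). If $u=0$, then $|I_0|\ge L+1$, contradicting Lemma A.2.

**Accuracy.** Fix an admissible $B$ and a leader $j$. Put $\xi=\|\mu_B-\mu_j\|$ and $\beta=|B\setminus A_j|/H$. We use the known inequality (see, e.g., Zhu et al., 2022)
$$(1-\beta)\xi^2\le\beta(\sigma_j+\sigma_B)^2 .\tag{5}$$
It is trivial for $\beta\in\{0,1\}$. Otherwise, splitting $B$ into $A_j\cap B$ and the rest shows that the mean over $A_j\cap B$ is within $\sqrt{\beta/(1-\beta)}\,\sigma_B$ of $\mu_B$. The same argument applies to $A_j$, and the triangle inequality gives (5).

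More than $\beta H$ updates of $A_j\cup B$ are at distance at least $\rho_j$ from $\mu_j$. Hence $\beta\rho_j^2\le\sigma_j^2+\sigma_B^2+\xi^2$. Let $r=\min\{\sqrt\lambda\,\tau_j,\rho_j\}$. By (5) and the definition of $T_j$,
$$(r\xi)^2\le\big(\xi^2+\sigma_j^2+\sigma_B^2\big)\big(\xi^2+(\sigma_j+\sigma_B)^2\big),\qquad r^2\le\lambda\min\{\sigma_j^2,\ \sigma_B^2+\xi^2\}.\tag{6}$$
The output meets $E_j$, so its distance from $\mu_B$ is at most $\xi+\max\{\sqrt3\,\sigma_j,r\}$.

In both cases below we choose $j$ so that $\sigma_j$ and $\xi$ are bounded by multiples of $\sigma_B$. If $\sigma_B=0$ the error is then zero, so we normalize $\sigma_B=1$.

*All admissible sets.* Let $j$ be the leader of $B$. Then $\sigma_j\le1$ and $\xi^2\le6$. By (6), $r^2\le\lambda$ and $(r\xi)^2\le80$, so
$$(r+\xi)^2\le\lambda+18+6=\kappa_L+25.$$
Also $(\sqrt3+\sqrt6)^2<25$. This completes (a).

*Nearest-neighbour sets.* Choose $i\in B$ with $\|w_i-\mu_B\|\le1$, and let $A$ index the $H$ updates nearest to $w_i$. Then
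$$\sigma_A^2+\|\mu_A-w_i\|^2\le\sigma_B^2+\|\mu_B-w_i\|^2\le2.$$
Let $j$ be the leader of $A$. Then $\sigma_j^2\le2$, and by Cauchy–Schwarz
$$\xi\le1+\|\mu_A-w_i\|+\sqrt6\,\sigma_A\le1+\sqrt{14},$$
so $\xi^2<22.5$. By (6), $(r\xi)^2\le(\xi^2+3)(\xi^2+6)$, and hence $r\xi\le\xi^2+4.5$.

- If $\xi\le1$, then $r^2\le\lambda(1+\xi^2)$ gives $r^2-\lambda\le(r\xi)^2\le28$. Thus $(r+\xi)^2\le\lambda+40$.
- If $\xi>1$, then $r^2\le2\lambda$ gives $r^2-\lambda\le r^2/2\le\frac12(\xi^2+9+18/\xi^2)\le17$. Thus $(r+\xi)^2\le\lambda+17+54+22.5<\kappa_L+95$.

Also $(\sqrt6+1+\sqrt{14})^2<95$. This proves (b). ∎

### A.4. Two Lemmas for the Exact Coefficient

For the rest of the appendix, $L$ divides $M$ and $M\ge1$, since $M=0$ is trivial. Put $\kappa=\kappa_L$ and $\delta=m/H=\kappa/(1+\kappa)$, so that $K/H=1+L\delta$.

Suppose, for a contradiction, that on some input no $L$ points meet all the balls $\mathbb B(\mu_B,\sqrt\kappa\,\sigma_B)$. There are finitely many ways to split these balls into $L$ groups, and each has a group with empty intersection. By compactness, we can fix numbers $s_B>\sigma_B$ such that no $L$ points meet all the balls
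$$D_B=\mathbb B(\mu_B,\sqrt\kappa\,s_B).$$

The *reduced value* of a test is its value with $s_B$ in place of $\sigma_B$. It is strictly smaller than the value. By Lemma A.3, it therefore suffices to construct a block of reduced value at least $1+L\delta$.

To a pair $(B,p)$ with $\|p-\mu_B\|^2\ge\kappa s_B^2$ we attach the vectors
$$v=(\mu_B-p)/\delta,\qquad y=p+v.$$
Then $y-\mu_B=(1-\delta)v$ and $s_B^2\le\delta(1-\delta)\|v\|^2$, so
$$\|y-\mu_B\|^2+s_B^2\le(1-\delta)\|v\|^2.\tag{7}$$

**Lemma A.4.** *Take finitely many such pairs, with positive weights $\pi$ that sum to 1. Suppose that $\sum\pi v=0$ and that $\|y-y'\|\ge\|v-v'\|$ for any two of them. Put $V=\sum\pi\|v\|^2$. Then the tests $(B,y,\sqrt{\|v\|^2+V},\pi/V)$ form a block of reduced value at least $1+\delta$.*

*Proof.* Let $J$ be a subfamily of total weight $\pi(J)=\theta$. Since $\sum_J\pi v=\sum\pi(\mathbf 1_J-\theta)v$, Cauchy–Schwarz gives $\|\sum_J\pi v\|^2\le\theta(1-\theta)V$. Therefore
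$$\Gamma(J)\le\frac1{V^2}\sum_{J\times J}\pi\pi'\big(V+\langle v,v'\rangle\big)\le\frac{\theta^2+\theta(1-\theta)}{V}=t(J).$$
By (7), the reduced value is at least $\sum\frac\pi V(V+\delta\|v\|^2)=1+\delta$. ∎

This already settles $L=1$. Let $p$ minimize $\max_B(\|p-\mu_B\|^2-\kappa s_B^2)$. The minimum is positive, and by optimality $p$ is a convex combination of the means $\mu_B$ that attain the maximum. Lemma A.4 applies to these pairs $(B,p)$.

**Lemma A.5.** *Let $X\subset\mathbb R^d$ be finite and nonempty. Let $\mathbb B(z_j,r_j)$ be finitely many pairwise disjoint balls with $r_j>0$, and let $\omega_j$ be the diameter of $X\cap\mathbb B(z_j,1.04r_j)$, taken to be 0 for the empty set. Then*
$$\sum_j\omega_j/r_j\le1200\,(|X|-1).$$

*Proof.* Order $X$ as $x_1,x_2,\dots$ by farthest-first traversal (Gonzalez, 1985). Let $h_i$ be the distance from $x_i$ to the earlier points, with $h_1=\infty$. The sequence $h_i$ is nonincreasing. For each $\varepsilon>0$, every point of $X$ is within $\varepsilon$ of some $x_i$ with $h_i>\varepsilon$.

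Suppose $\omega_j>0$, and note that $\omega_j\le2.08r_j$. Take two points realizing $\omega_j$ and approximate them in this way with $\varepsilon=\omega_j/100$. The two approximating points are distinct. The later one, $x_i$, has $i\ge2$ and satisfies
$$\omega_j/100<h_i\le1.02\,\omega_j\le3r_j,\qquad\|x_i-z_j\|\le1.07r_j .$$
Charge $j$ to $i$.

Now fix $i$, and put $e_j=(z_j-x_i)/r_j$ for each $j$ charged to it. Then $\|e_j\|^2\le1.15$. If two such radii are within a factor 2 of each other, then $r_j^2+r_k^2\le2.5r_jr_k$, and disjointness gives
$$2r_jr_k\langle e_j,e_k\rangle\le1.15(r_j^2+r_k^2)-(r_j+r_k)^2\le-1.6\,r_jr_k .$$
The sum of three such vectors would have squared norm at most $3.45-4.8<0$. So each range $[2^nh_i/3,\,2^{n+1}h_i/3)$, $n\ge0$, contains the radii of at most two indices charged to $i$. The sum of $\omega_j/r_j$ over the indices charged to $i$ is at most $\sum_{n\ge0}2\cdot300\cdot2^{-n}=1200$. ∎

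### A.5. Proof of (c)

Put $\phi=\kappa^{-1/2}$ and $\eta=10^{-3}$. All constants in $O(\cdot)$ are absolute. We assume finitely many times that $\phi$ is below an absolute constant, and this defines $\kappa_0$.

**Step 1: cores.** Compute the leaders of all admissible sets with threshold 3, using $s_B$ in place of $\sigma_B$. Write $s_j=s_{A_j}$. Let the *core* $C_j$ be the intersection of the balls $D_B$ over the sets $B$ assigned to leader $j$. Put $r_j=(\sqrt\kappa-3)s_j>0$. Each assigned set has $s_B\ge s_j$ and $\|\mu_B-\mu_j\|\le3s_B$, so
$$\mathbb B(\mu_j,r_j)\subseteq C_j\subseteq\mathbb B(\mu_j,\sqrt\kappa\,s_j).$$

No $L$ points meet all the cores. Lemma A.1 therefore gives $I,N$ with
$$|I|+\tfrac23|N|\ge L+1.\tag{8}$$
Discard the other leaders, and number $I\cup N$ so that $r_1\le r_2\le\cdots$. A core indexed by $I$ meets no other remaining core, so
$$\|\mu_j-\mu_k\|>r_j+r_k\qquad(j\in I,\ k\ne j).\tag{9}$$

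At each boundary point $p$ of $C_j$, some set $B$ assigned to $j$ is *active*, meaning $\|p-\mu_B\|=\sqrt\kappa\,s_B$. Every active set satisfies $\sqrt\kappa\,s_B\le\sqrt\kappa\,s_j+3s_B$, so $s_B=(1+O(\phi))s_j$. The vectors attached to $(B,p)$ therefore satisfy
$$\|v\|=(1+O(\phi))r_j,\qquad\|y-\mu_j\|=O(\phi)r_j.\tag{10}$$

**Step 2: roots.** If $N=\emptyset$, call the indices 1 and 2 *special*. They are *far* if $\|\mu_1-\mu_2\|\ge3r_2$, and *near* otherwise. If $N\neq\emptyset$, no index is special. The indices in $I$ that are not special are *regular*.

An index $k<j$ is a *neighbour* of a regular index $j$ if
$$\|\mu_k-\mu_j\|<(1+\eta)r_j+0.9r_k.$$
By (9), a neighbour satisfies $r_k<0.01r_j$ and $\|\mu_k-\mu_j\|<1.01r_j$.

The *roots* are the indices in $N$, the regular indices without neighbours, the special index 1, and the special index 2 in the far case. Let $X$ be the set of their means and $\nu=|X|$ their number.

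Every $\mu_j$ is within $3r_j$ of $X$. This is clear for roots and for a near special index 2. For any other $j$ it follows by induction: a point of $X$ within $3r_k$ of the mean of a neighbour $k$ is within $1.04r_j$ of $\mu_j$.

For regular $j$, let $\omega_j$ be the diameter of $X\cap\mathbb B(\mu_j,1.04r_j)$. The last observation shows that any two neighbours $k,\ell$ of $j$ satisfy
$$\|\mu_k-\mu_\ell\|\le\omega_j+3r_k+3r_\ell.\tag{11}$$
By (9) and Lemma A.5,
$$\sum_{j\text{ regular}}\omega_j/r_j\le1200(\nu-1).\tag{12}$$

**Step 3: the tests.** We give each index one or more tests. Every test of index $j$ will satisfy
$$\|y-\mu_j\|\le0.01r_j,\qquad R^2\le1.1\,r_j(r_j+r_{j'})\quad\text{for all }j'>j.\tag{P1}$$
A regular index $j$ gets one simple test, which will also satisfy
$$R\ge0.99r_j,\qquad\|y-\mu_k\|\ge R+0.9r_k\quad\text{for all }k<j.\tag{P2}$$

*(i) Indices in $N$.* Use $(A_j,\mu_j,3s_j/\sqrt2)$. Its radius is at most $r_j$, so (P1) holds. Its reduced value is $7/9$.

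*(ii) Regular roots.* Use $(A_j,\mu_j,(1+\eta)r_j)$. Property (P1) is clear, and (P2) holds because $j$ has no neighbour. Since $\delta=1-\phi^2+O(\phi^4)$ and $1-(1+\eta)^{-2}>\eta$, the reduced value is
$$1-\frac{(1+O(\phi))\phi^2}{(1+\eta)^2}\ge\delta+\eta\phi^2.$$

*(iii) Regular indices with neighbours.* Choose a neighbour $\ell$ of $j$ that minimizes $\|\mu_\ell-\mu_j\|-0.95r_\ell$. Let $p$ be the point where the segment from $\mu_j$ to $\mu_\ell$ leaves $C_j$. Since $p\notin C_\ell$, the distance $g=\|p-\mu_\ell\|$ exceeds $r_\ell$. Take a set $B$ active at $p$, with attached vectors $v,y$.

Consider $F(x)=\|x-y\|-\|x-\mu_j\|$. There is an absolute constant $c$ such that
$$|F(x)-F(x')|\le c\phi\|x-x'\|\quad\text{whenever }\|x-\mu_j\|,\|x'-\mu_j\|\ge r_j.\tag{13}$$
For $\|x-x'\|\ge r_j$, this follows from $|F|\le\|y-\mu_j\|$ and (10). Otherwise the segment from $x$ to $x'$ stays at distance at least $r_j/2$ from $\mu_j$, and on it $\|\nabla F\|\le4\|y-\mu_j\|/r_j=O(\phi)$.

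Let $k$ be any neighbour of $j$. The choice of $\ell$ gives
$$\|\mu_k-\mu_j\|-\|p-\mu_j\|\ge g-0.95r_\ell+0.95r_k\ge0.05g+0.95r_k,$$
and (11) gives $\|\mu_k-p\|\le4g+3r_k+\omega_j$. Using $\|p-y\|=\|v\|$ and (13), we obtain
$$\begin{aligned}\|\mu_k-y\|-\|v\|&=\|\mu_k-\mu_j\|-\|p-\mu_j\|+F(\mu_k)-F(p)\\&\ge0.05g+0.95r_k-c\phi(4g+3r_k+\omega_j)\\&\ge0.9r_k-c\phi\,\omega_j.\end{aligned}$$

Use the simple test $(B,y,R)$ with $R=\|v\|-c\phi\,\omega_j$. By (10) and $\omega_j\le2.08r_j$, we have $R=(1+O(\phi))r_j$, and (P1) holds. The last display gives (P2) for neighbours. For the other $k<j$, (P2) follows from $R+\|y-\mu_j\|\le(1+\eta)r_j$. By (7) and $1-\delta\le\phi^2$, the reduced value is at least
$$1-(1-\delta)\frac{\|v\|^2}{R^2}\ge\delta-O(\phi^3)\frac{\omega_j}{r_j}.$$

*(iv) A far special pair.* Use $(A_j,\mu_j,\sqrt{2.2}\,r_j)$ for $j=1,2$. These tests satisfy (P1), and they are separated because $9r_2^2\ge2.2(r_1^2+r_2^2)$. They form a block of reduced value
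$$2-\frac{(1+O(\phi))\phi^2}{1.1}\ge1+\delta+\eta\phi^2.$$

*(v) A near special pair.* Let $p_1\in C_1$ and $p_2\in C_2$ be closest points, and write $p_2-p_1=gu$ with $g>0$ and $\|u\|=1$. Each core is a finite intersection of balls with a common interior point. Its normal cone at $p_j$ is therefore generated by the vectors $p_j-\mu_B$ with $B$ active. Hence there are positive coefficients $\alpha$ on some active pairs such that
$$\sum_{(B,p_1)}\alpha v=-u,\qquad\sum_{(B,p_2)}\alpha v=u.$$

Let $\alpha_j$ be the sum of the coefficients at $p_j$. By (10), the vectors $v=y-p_j$ at $p_j$ are within $O(\phi)r_j$ of one another, and so of their weighted mean $(-1)^ju/\alpha_j$. It follows that $1/\alpha_j=(1+O(\phi))r_j$, and that each of these vectors is within $O(\phi)r_j$ of $(-1)^jr_ju$.

Put $\pi=\alpha/(\alpha_1+\alpha_2)$, so that $\sum\pi v=0$. For two pairs at the same point, $y'-y=v'-v$. For $v$ at $p_1$ and $v'$ at $p_2$, we have $y'-y=gu+v'-v$ and $\langle u,v'-v\rangle>0$. So $\|y'-y\|\ge\|v'-v\|$ in both cases, and Lemma A.4 gives a block of reduced value at least $1+\delta$. In this block,
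$$V=(1+O(\phi))\frac{r_1+r_2}{1/r_1+1/r_2}=(1+O(\phi))\,r_1r_2.$$
The tests of index $j$ thus have $R^2=(1+O(\phi))(r_j^2+r_1r_2)$. Together with (10), this gives (P1).

**Step 4: the tests form a block.** Consider tests of indices $k<j$ that are not both special. Denote their centres by $y_k,y_j$ and their radii by $R_k,R_j$.

- If $j$ is regular, (P1) and (P2) give $\|y_j-y_k\|\ge R_j+0.89r_k$. Hence
$$\|y_j-y_k\|^2-R_j^2\ge1.76\,r_jr_k+0.79\,r_k^2\ge1.1\,r_k(r_k+r_j)\ge R_k^2 .$$
- If $j\in N$ and $k\in I$, then (9) and (P1) give $\|y_j-y_k\|^2\ge(r_j+0.99r_k)^2\ge r_j^2+R_k^2\ge R_j^2+R_k^2$.
- If $j,k\in N$, then $\|\mu_j-\mu_k\|^2>9s_j^2\ge R_j^2+R_k^2$ by the definition of leaders.

In each case the tests are separated. By Lemma A.3, all the tests together form a block.

**Step 5: its reduced value.** By (12), the losses in (iii) total at most $O(\phi^3)(\nu-1)$. For small $\phi$, this is at most $\eta\phi^2(\nu-1)$.

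Suppose $N=\emptyset$. The special pair contributes $1+\delta$ and each regular index contributes $\delta$. Every root other than index 1 contributes a further $\eta\phi^2$, which covers the losses. By (8), the reduced value is at least $1+(|I|-1)\delta\ge1+L\delta$.

Suppose $N\ne\emptyset$. For small $\phi$ we have $\frac79\ge\frac23\delta+(1-\delta)+\eta\phi^2$. So every root contributes a surplus of $\eta\phi^2$, which again covers the losses. By (8), the reduced value is at least
$$\delta\big(|I|+\tfrac23|N|\big)+(1-\delta)\ge1+L\delta .$$

In both cases the block has value strictly greater than $1+L\delta=K/H$, contradicting Lemma A.3. Hence on every input some $L$ points satisfy (2) with $\kappa=\kappa_L$. Together with Section A.1, this proves (c). ∎
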